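\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Necessary and Sufficient Conditions for an Exact Subdifferential Formula in Convex Discrete Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal value function of a parametric convex discrete optimal control problem in Banach spaces. The horizon may be finite or infinite, the costs may be nondifferentiable and may encode state and mixed constraints, and solutions need not exist. We prove that adjoint inclusions and a transversality condition describe the subdifferential exactly, for all costs that are continuous along prescribed subspaces, if and only if the linear system satisfies a kernel inclusion and a closed range condition. Both conditions hold automatically in the problem of An and Toan [arXiv:1707.03113]. Their upper estimate is thus replaced by an equality, without their kernel, range and interiority assumptions. For time-invariant finite-dimensional systems on an infinite horizon, with control and initial constraints, the criterion becomes a rank test.
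\end{abstract}

\section{Introduction}

In a discrete optimal control problem, decisions are taken at successive stages and act on the state through a difference equation. When the problem depends on a parameter, the subgradients of the optimal value function measure its sensitivity. One would like to compute them from an adjoint system.

\medskip
For mathematical programs under inclusion constraints, such formulas were obtained by Mordukhovich, Nam and Yen \cite{MNY} and, in the convex case, by An and Yen \cite{AY}. An and Guti\'errez \cite{AG} gave limiting formulas for convex programs that require neither solutions nor qualification conditions.

\medskip
Discrete control problems with a finite horizon were treated by Chieu and Yao \cite{CY} and by Toan and Yao \cite{TY}. Our starting point is the paper of An and Toan \cite{AT} on continuous convex costs in Banach spaces. They write the state equations as $Mz=Tw$, where $w$ is the parameter. They assume that a solution exists, that the control sets have interior points, that $\ker T^*\subset\ker M^*$, and that $(w,z)\mapsto Mz-Tw$ has closed range. Their main theorem is an upper estimate for the subdifferential of the value function, and the estimate is exact for differentiable costs. Nondifferentiable costs were studied further by An, Huong and Xu \cite{AHX}, and problems without optimal paths by Seeger \cite{Se}. In finite dimensions, Deride, Hermosilla and Solla \cite{DHS} characterize the subgradients with respect to the initial state under relative interior conditions, building on Rockafellar and Wets \cite{RW}. A stochastic version is given in \cite{ADH}.

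\medskip
On an infinite horizon, support prices and transversality conditions for convex models go back to Weitzman \cite{We} and Michel \cite{Mi}. In Banach spaces, Bachir and Blot \cite{BB} obtain Pontryagin principles for differentiable data under a two-step surjectivity condition. Mordukhovich and Sagara \cite{MS} estimate subgradients of value functions under Lipschitz and viability assumptions. These last two papers cover nonconvex problems, which we do not consider, and their hypotheses are sufficient conditions.

\medskip
The present paper determines all linear systems for which the adjoint description is valid. We fix at each stage a subspace of directions along which the cost is continuous; in the other directions it may impose arbitrary convex constraints. Two conditions on the system, (H1) and (H2) below, yield exact formulas for the subdifferential, the $\varepsilon$-subdifferential and the singular subdifferential, on any horizon and from any process of finite cost (Theorems \ref{main} and \ref{sing}). If either condition fails, then for suitable costs some subgradient has no adjoint sequence at all (Theorem \ref{nec}). The conditions are weaker than surjectivity of the constraint operator on the prescribed subspaces, even for infinite-horizon problems of the type in \cite{AT} (Example \ref{ex3}).

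\medskip
The three theorems of \cite[Section 4]{AT} follow from Corollary \ref{corAT}. That special case can also be reached by classical convex calculus after eliminating the states. Our main contributions are the infinite-horizon formula under (H1) and (H2) and the necessity of these conditions; we know of no earlier characterization of this kind. We use the perturbation method of Rockafellar \cite{Ro}, and our transversality condition is of the type found in \cite{Mi}. Testing a qualification condition against all objective functions is an idea of Gould and Tolle \cite{GT}. A priori estimates serve as qualification conditions in the work of Liu, L\"u, Zhang and Zhang \cite{LLZZ}.

\medskip
Section 2 states the problem and collects the tools. Section 3 proves a multiplier rule for the associated mathematical programming problem. Section 4 contains the main theorems. Section 5 applies them to state constraints and time-invariant systems and gives three examples.

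\section{Problem Formulation and Auxiliary Results}

We first describe the control problem and rewrite it with a single linear constraint. We then recall the dual objects and the classical facts used later. All spaces are real.

\subsection{Control problem}

For $k=0,1,2,\dots$, the data are
\begin{itemize}
\item Banach spaces $X_k,U_k,W_k$ of states, controls and parameters, with $Z_k=X_k\times U_k\times W_k$;
\item continuous linear operators $A_k:X_k\to X_{k+1}$, $B_k:U_k\to X_{k+1}$, $T_k:W_k\to X_{k+1}$;
\item proper convex functions $\varphi_k:Z_k\to(-\infty,+\infty]$, called the \emph{costs}.
\end{itemize}
Finite products of Banach spaces carry the sum norm. The parameter $w=(w_k)_{k\ge0}$ ranges over a Banach space $W\subset\prod_kW_k$. We assume that the coordinate maps $W\to W_k$ and the natural embeddings $\iota_k:W_k\to W$ are well defined and continuous. For instance, $W$ may be the $\ell^r$-sum of the $W_k$, $1\le r\le\infty$. For $w\in W$ and $w^*\in W^*$, put
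\[
R_nw=w-\sum_{k<n}\iota_kw_k,\qquad w_k^*=w^*\circ\iota_k\in W_k^*.
\]

Let $\bZ=\prod_{k\ge0}Z_k$, and write its elements as $z=(z_k)$ with $z_k=(x_k,u_k,w_k)$. Define
\[
J(z)=\sum_{k\ge0}\varphi_k(z_k)\in[-\infty,+\infty)\quad\text{if } w\in W\text{ and }\sum_{k\ge0}\max\{\varphi_k(z_k),0\}<\infty,
\]
and $J(z)=+\infty$ otherwise. The function $J$ is convex. A \emph{process with parameter} $w\in W$ is a sequence $z$ that satisfies the state equations
\begin{equation}\label{state}
x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k\ge0.
\end{equation}
It is \emph{admissible} if $J(z)<+\infty$. We denote by $\mathcal A$ the set of admissible processes, with all parameters allowed. The \emph{optimal value function} is
\[
V(w)=\inf\{J(z)\mid z\text{ is a process with parameter }w\}.
\]
A process with parameter $w$ is \emph{optimal} if $J(z)=V(w)\in\R$.

A \emph{finite horizon} $N$ is the case where $U_k=W_k=\{0\}$ for $k\ge N$, while $X_k=\{0\}$ and $\varphi_k=0$ for $k>N$.

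Fix closed linear subspaces $L_k\subset Z_k$. We call the costs \emph{$L$-continuous} if there is $z^0\in\mathcal A$ such that, for every $k$, the function $l\mapsto\varphi_k(z_k^0+l)$ is bounded above near the origin of $L_k$. By convexity, this function is then continuous at the origin.

We speak of \emph{standard data} when
\[
\varphi_0=h_0+\delta(x_0;C)+\delta(u_0;\Omega_0),\qquad \varphi_k=h_k+\delta(u_k;\Omega_k)\quad(k\ge1).
\]
Here $h_k:Z_k\to\R$ is continuous and convex, $C\subset X_0$ and $\Omega_k\subset U_k$ are nonempty convex sets, and $\delta$ denotes the indicator function. If $\mathcal A\ne\emptyset$, such costs are $L$-continuous for the \emph{standard subspaces}
\begin{equation}\label{std}
L_0=\{0\}\times\{0\}\times W_0,\qquad L_k=X_k\times\{0\}\times W_k\quad(k\ge1).
\end{equation}
The problem in \cite{AT} is the one with standard data and a finite horizon.

\subsection{Reduction to a parametric optimization problem}

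Define $\Phi:\bZ\to\prod_{k\ge1}X_k$ by
\[
(\Phi z)_{k+1}=x_{k+1}-A_kx_k-B_ku_k-T_kw_k,\qquad k\ge0.
\]
Then \eqref{state} reads $\Phi z=0$. Let $Z$, $L$ and $Y$ be the spaces of finitely supported sequences in $\bZ$, $\prod_{k\ge0}L_k$ and $\prod_{k\ge1}X_k$, respectively. We regard
\[
L^m=L_0\times\dots\times L_m,\qquad Y_n=X_1\times\dots\times X_n
\]
as subspaces of $L$ and $Y$. Note that $\Phi(Z)\subset Y$ and $\Phi(L^m)\subset Y_{m+1}$.

Let $P=\prod_{k\ge1}X_k^*$. For $p\in P$ we always set $p_0=0$, and we write $\ip{p}{y}=\sum_k\ip{p_k}{y_k}$ for $y\in Y$. For $\zeta\in Z$ one has $\ip{p}{\Phi\zeta}=\sum_k\ip{(\Phi^*p)_k}{\zeta_k}$, where
\[
(\Phi^*p)_k=\big(p_k-A_k^*p_{k+1},\,-B_k^*p_{k+1},\,-T_k^*p_{k+1}\big)\in Z_k^*.
\]
If $z\in\bZ$ and $\Phi z=0$, then telescoping gives
\begin{equation}\label{tele}
\sum_{k<n}\ip{(\Phi^*p)_k}{z_k}=-\ip{p_n}{x_n}.
\end{equation}

Let $\Phi_L^*:P\to\prod_{k\ge0}L_k^*$ be obtained by restricting each $(\Phi^*p)_k$ to $L_k$. The products $P$, $\prod Z_k^*$ and $\prod L_k^*$ are Fr\'echet spaces under the seminorms $|b|_n=\max_{k\le n}\|b_k\|$, and both $\Phi^*$ and $\Phi_L^*$ are continuous. Our two conditions are
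\begin{itemize}
\item[(H1)] $\ker\Phi_L^*\subset\ker\Phi^*$;
\item[(H2)] $\Phi_L^*$ has closed range.
\end{itemize}
They involve neither the costs nor the choice of $W$.

\subsection{Dual constructions}

Let $f$ be a convex function on a Banach space, finite at $\bar v$, and let $\varepsilon\ge0$. The \emph{$\varepsilon$-subdifferential} is
\[
\partial_\varepsilon f(\bar v)=\{v^*\mid \ip{v^*}{v-\bar v}\le f(v)-f(\bar v)+\varepsilon\ \text{ for all }v\},
\]
and $\partial f=\partial_0f$ is the \emph{subdifferential}. The \emph{normal cone} to a convex set $\Omega$ at $\bar v\in\Omega$ is $N(\bar v;\Omega)=\partial\delta(\cdot;\Omega)(\bar v)$. The \emph{singular subdifferential} is $\partial^\infty f(\bar v)=N(\bar v;\dom f)$, where $\dom f=\{f<+\infty\}$.

\subsection{Some facts from functional analysis and convex analysis}

\begin{proposition}[See {\cite[Chapters 2 and 4]{Ru}}]\label{open}
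Let $\Lambda$ be a continuous linear map between Fr\'echet spaces.
\begin{itemize}
\item[\rm(a)] If $\rge\Lambda$ is of the second category, then $\Lambda$ is onto and open.
\item[\rm(b)] $\Lambda$ is injective with closed range if and only if it is a homeomorphism onto its range.
\item[\rm(c)] If both spaces are Banach, then $\Lambda$ is onto if and only if $\Lambda^*$ is injective with closed range.
\end{itemize}
\end{proposition}

\begin{proposition}\label{HB}
Let $\mu$ be an extended-real-valued convex function on a vector space $E$. If $\mu(0)$ is finite and $\dom\mu$ is absorbing, then there is a linear functional $\pi$ on $E$ with $\mu(y)\ge\mu(0)+\pi(y)$ for all $y\in E$.
\end{proposition}

This is the Hahn--Banach theorem applied to the directional derivative of $\mu$ at $0$, which is finite and sublinear. We also use the Moreau--Rockafellar theorem \cite{IT}: $\partial(f+g)=\partial f+\partial g$ when $f$ is a continuous real-valued convex function and $g$ is proper and convex.

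\section{A Multiplier Rule for the Mathematical Programming Problem}

This section constructs multipliers for the constraint $\Phi z=0$. We begin by expressing (H1) and (H2) as an observability estimate for the adjoint system. Put $K=\ker\Phi^*$.

\begin{lemma}\label{est}
Conditions {\rm(H1)} and {\rm(H2)} hold together if and only if, for every $n\ge1$, there are $m\ge n$ and $c>0$ such that
\begin{equation}\label{obs}
\inf_{q\in K}|p-q|_n\le c\,|\Phi_L^*p|_m\qquad\text{for all }p\in P.
\end{equation}
In that case $\Phi^*$ has closed range.
\end{lemma}

\begin{proof}
The left-hand sides of \eqref{obs} are the seminorms of the Fr\'echet space $P/K$. Since $K\subset\ker\Phi_L^*$, the operator $\Phi_L^*$ induces a continuous linear map on $P/K$. Conditions (H1) and (H2) say that this map is injective with closed range. The estimates \eqref{obs} say that it is a homeomorphism onto its range. These properties are equivalent by Proposition \ref{open}(b).

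Since $|\Phi_L^*p|_m\le|\Phi^*p|_m$, the estimates remain true with $\Phi^*$ in place of $\Phi_L^*$. The same argument then shows that $\Phi^*$ has closed range.
\end{proof}

\begin{proposition}\label{tests}
\begin{itemize}
\item[\rm(a)] If $\Phi(L)=Y$, then {\rm(H1)} and {\rm(H2)} hold. On a finite horizon the converse is also true.
\item[\rm(b)] If every $X_k$ is finite-dimensional, then {\rm(H2)} holds.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Fix $n$. The spaces $G_m=\{l\in L^m\mid\Phi l\in Y_n\}$, $m\ge n$, are Banach spaces, and their images under $\Phi$ cover $Y_n$. By Baire's theorem and Proposition \ref{open}(a), there are $m$ and $c$ such that every $y\in Y_n$ equals $\Phi l$ for some $l\in G_m$ with $\|l\|\le c\|y\|$. Hence $|p|_n\le c|\Phi_L^*p|_m$ for all $p$, and Lemma \ref{est} applies.

On a finite horizon, $\Phi z=y$ can be solved recursively for $x_1,\dots,x_N$. Thus $\Phi$ is onto and $K=\{0\}$. Conditions (H1) and (H2) then give $\Phi(L)=Y$ by Proposition \ref{open}(c).

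(b) Let $b$ belong to the closure of $\rge\Phi_L^*$. Denote by $S_m$ the set of $(p_1,\dots,p_{m+1})$ such that $(\Phi_L^*p)_k=b_k$ for $k\le m$. It is a nonempty affine set, because a linear map on a finite-dimensional space has closed range. For fixed $n$, the projections of $S_m$, $m\ge n$, onto the first $n$ coordinates form a decreasing sequence of affine sets. By dimension they are eventually equal to a nonempty set $S_n'$. Each $S_{n+1}'$ projects onto $S_n'$. We may therefore choose $p_1,p_2,\dots$ successively with $(p_1,\dots,p_n)\in S_n'$ for all $n$. Then $\Phi_L^*p=b$.
\end{proof}

Set
\[
E=\{y\in Y\mid\ip{q}{y}=0\text{ for all }q\in K\},\qquad E_n=E\cap Y_n.
\]
Then $\Phi(Z)\subset E$. By a \emph{box} we mean a set
\[
Q=\Big\{l\in\prod_{k\ge0}L_k\ \Big|\ \|l_k\|\le\delta_k\text{ for all }k\Big\},\qquad\text{with all }\delta_k>0.
\]
The next lemma removes a disturbance in $E$ by a correction that decays at any prescribed rate. The correction need not have finite support.

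\begin{lemma}\label{box}
Assume {\rm(H1)} and {\rm(H2)}. For every box $Q$ and every $n\ge1$, the set $\Phi(Q)$ contains a neighborhood of the origin in $E_n$.
\end{lemma}

\begin{proof}
Put $n_1=n$. Given $n_i$, let $m_i$ and $c_i$ be the constants in \eqref{obs} for $n_i$, and put $n_{i+1}=m_i+1$. For $y\in E_{n_i}$ and $p\in P$, we have $\ip{p}{y}=\ip{p-q}{y}$ for every $q\in K$. Hence
\[
\ip{p}{y}\le c_i\|y\|\,|\Phi_L^*p|_{m_i}=\sup\{\ip{p}{\Phi l}\mid l\in L^{m_i},\ \|l\|\le c_i\|y\|\}.
\]
Every continuous linear functional on $Y_{n_{i+1}}$ is given by some $p\in P$. The separation theorem therefore yields
\begin{equation}\label{clos}
y\in\operatorname{cl}\Phi\big(\{l\in L^{m_i}\mid\|l\|\le c_i\|y\|\}\big),
\end{equation}
with the closure taken in the norm of $Y_{n_{i+1}}$.

Choose $\rho_i\in(0,2^{-i}]$ with $c_i\rho_i\le2^{-i}\min_{k\le m_i}\delta_k$. Let $y^1\in E_n$ satisfy $\|y^1\|\le\rho_1$. Suppose that $y^i\in E_{n_i}$ and $\|y^i\|\le\rho_i$. By \eqref{clos}, there is $l^i\in L^{m_i}\cap2^{-i}Q$ such that $y^{i+1}=y^i-\Phi l^i$ has norm at most $\rho_{i+1}$. Moreover $y^{i+1}\in E_{n_{i+1}}$, so the construction continues.

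The series $\sum_{i\ge1}l^i$ converges in each coordinate to an element $l\in Q$. Each coordinate of $\Phi l$ depends continuously on two coordinates of $l$, and $y^i\to0$. Hence $\Phi l=y^1$.
\end{proof}

\begin{theorem}\label{mult}
Assume {\rm(H1)} and {\rm(H2)}. Let $F:\bZ\to[-\infty,+\infty]$ be convex, and let $\alpha\in\R$ satisfy $F\ge\alpha$ on $\ker\Phi$. Suppose that $F$ is bounded above on $z^0+Q$ for some $z^0\in\ker\Phi$ and some box $Q$. Then there is $p\in P$ such that
\begin{equation}\label{lagr}
F(z+\zeta)\ge\alpha+\ip{p}{\Phi\zeta}\qquad\text{for all }z\in\ker\Phi,\ \zeta\in Z.
\end{equation}
\end{theorem}

\begin{proof}
The function $\mu(y)=\inf\{F(z)\mid z\in\bZ,\ \Phi z=y\}$ is convex on $E$, and $\alpha\le\mu(0)\le F(z^0)<+\infty$. By Lemma \ref{box}, it is bounded above near the origin of each $E_n$. Since $E=\bigcup_nE_n$, Proposition \ref{HB} gives a linear functional $\pi$ on $E$ with $\mu\ge\alpha+\pi$. On each $E_n$ this functional is bounded above near the origin, so it is continuous there.

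It remains to represent $\pi\circ\Phi$ by a single element of $P$. By the Hahn--Banach theorem, for each $n$ there is $p^n\in P$ that agrees with $\pi$ on $E_n$. If $\zeta\in Z$ is supported at one index $k<n$, then $\Phi\zeta\in E_n$, and so
\[
\ip{(\Phi^*p^n)_k}{\zeta_k}=\pi(\Phi\zeta).
\]
Thus $(\Phi^*p^n)_k$ is independent of $n$ for $n>k$, and the sequence $\Phi^*p^n$ converges in $\prod Z_k^*$. By Lemma \ref{est}, its limit is $\Phi^*p$ for some $p\in P$. By linearity, $\ip{p}{\Phi\zeta}=\pi(\Phi\zeta)$ for all $\zeta\in Z$. For $z\in\ker\Phi$ we conclude that $F(z+\zeta)\ge\mu(\Phi\zeta)\ge\alpha+\ip{p}{\Phi\zeta}$.
\end{proof}

\section{Differential Stability of the Control Problem}

We now apply Theorem \ref{mult} to the control problem. Let $V$ be finite at $\bar w$, and let $\bar z$ be any admissible process with parameter $\bar w$. Given $w^*\in W^*$ and $p\in P$, put
\[
a_k=\big(p_k-A_k^*p_{k+1},\ -B_k^*p_{k+1},\ w_k^*-T_k^*p_{k+1}\big)=(\Phi^*p)_k+(0,0,w_k^*),
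\]
and, for a process $z$ with parameter $w$,
\[
t_n(z)=\ip{p_n}{x_n-\bar x_n}+\ip{w^*}{R_n(w-\bar w)}.
\]
Applying \eqref{tele} to $z-\bar z$ gives
\begin{equation}\label{ident}
\sum_{k<n}\ip{a_k}{z_k-\bar z_k}=\ip{w^*}{w-\bar w}-t_n(z).
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let the costs be $L$-continuous. Let $\varepsilon\ge0$ and $\eta=J(\bar z)-V(\bar w)$. Then $w^*\in\partial_\varepsilon V(\bar w)$ if and only if there are $p\in P$ and numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le\varepsilon+\eta$ such that
\begin{align}
&a_k\in\partial_{\varepsilon_k}\varphi_k(\bar z_k)&&\text{for all }k\ge0,\label{adje}\\
&\limsup_{n\to\infty}t_n(z)\le\varepsilon+\eta-\sum_{k\ge0}\varepsilon_k&&\text{for all }z\in\mathcal A.\label{tve}
\end{align}
In particular, if $\bar z$ is optimal, then $w^*\in\partial V(\bar w)$ if and only if there is $p\in P$ such that
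\begin{align}
&\big(p_k-A_k^*p_{k+1},\ -B_k^*p_{k+1},\ w_k^*-T_k^*p_{k+1}\big)\in\partial\varphi_k(\bar z_k)&&\text{for all }k\ge0,\label{adj}\\
&\limsup_{n\to\infty}t_n(z)\le0&&\text{for all }z\in\mathcal A.\label{tv}
\end{align}
\end{theorem}

\begin{proof}
Suppose that \eqref{adje} and \eqref{tve} hold, and let $z\in\mathcal A$ have parameter $w$. By \eqref{adje} and \eqref{ident},
\[
\sum_{k<n}\big(\varphi_k(z_k)-\varphi_k(\bar z_k)\big)\ge\ip{w^*}{w-\bar w}-t_n(z)-\sum_{k\ge0}\varepsilon_k.
\]
Letting $n\to\infty$ and using \eqref{tve}, we obtain $J(z)\ge V(\bar w)+\ip{w^*}{w-\bar w}-\varepsilon$. Hence $w^*\in\partial_\varepsilon V(\bar w)$.

Conversely, let $w^*\in\partial_\varepsilon V(\bar w)$. Define a convex function on $\bZ$ by
\[
F(z)=J(z)-J(\bar z)-\ip{w^*}{w-\bar w}\quad\text{if }J(z)<+\infty,
\]
and $F(z)=+\infty$ otherwise. Then $F\ge-\varepsilon-\eta$ on $\ker\Phi$. In particular, $J(z)$ is finite for every $z\in\mathcal A$.

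Take $z^0$ from the definition of $L$-continuity. Choose $\delta_k>0$ so small that $\delta_k\|\iota_k\|\le2^{-k}$ and
\[
\varphi_k(z_k^0+l)\le\varphi_k(z_k^0)+2^{-k}\qquad\text{for }l\in L_k,\ \|l\|\le\delta_k.
\]
Let $Q$ be the corresponding box. The parameter part of any $l\in Q$ is the sum of an absolutely convergent series in $W$ and has norm at most $2$. Also $J(z^0+l)\le J(z^0)+2$. Thus $F$ is bounded above on $z^0+Q$, and Theorem \ref{mult} gives $p\in P$ satisfying \eqref{lagr} with $\alpha=-\varepsilon-\eta$.

Fix $z\in\mathcal A$ and $n\ge1$. Choose arbitrary points $z_k'\in\dom\varphi_k$ for $k<n$, and put $z_k'=z_k$ for $k\ge n$. Then $z'-z\in Z$ and $J(z')$ is finite. If $w'$ is the parameter part of $z'$, then \eqref{ident} gives
\begin{equation}\label{splice}
\begin{split}
\ip{w^*}{w'-\bar w}+\ip{p}{\Phi(z'-z)}&=\ip{w^*}{w-\bar w}+\sum_{k<n}\ip{a_k}{z_k'-z_k}\\
&=t_n(z)+\sum_{k<n}\ip{a_k}{z_k'-\bar z_k}.
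\end{split}
\end{equation}
So \eqref{lagr} with $\zeta=z'-z$ becomes
\[
\sum_{k<n}\Big[\ip{a_k}{z_k'-\bar z_k}-\varphi_k(z_k')+\varphi_k(\bar z_k)\Big]+t_n(z)\le\varepsilon+\eta+\sum_{k\ge n}\big(\varphi_k(z_k)-\varphi_k(\bar z_k)\big).
\]
Let $\varepsilon_k$ be the supremum of the $k$th bracket over $z_k'\in\dom\varphi_k$. It is nonnegative and depends on neither $z$ nor $n$. The points $z_k'$ are independent of one another, so
\begin{equation}\label{key}
\sum_{k<n}\varepsilon_k+t_n(z)\le\varepsilon+\eta+\sum_{k\ge n}\big(\varphi_k(z_k)-\varphi_k(\bar z_k)\big).
\end{equation}
Taking $z=\bar z$ shows that $\sum_k\varepsilon_k\le\varepsilon+\eta$. Then \eqref{adje} holds by the definition of $\varepsilon_k$. For general $z\in\mathcal A$, the last sum in \eqref{key} is the tail of a convergent series. Letting $n\to\infty$ gives \eqref{tve}. The final assertion is the case $\varepsilon=\eta=0$.
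\end{proof}

\begin{remark}
With $\varepsilon=0$, the theorem computes $\partial V(\bar w)$ even when no optimal process exists. On a finite horizon, $t_n(z)=0$ for $n>N$, so \eqref{tve} and \eqref{tv} can be omitted. If $W$ is an $\ell^r$-sum with $r<\infty$, then the second term of $t_n(z)$ tends to zero.
\end{remark}

\begin{theorem}\label{sing}
Under the assumptions of Theorem \ref{main}, $w^*\in\partial^\infty V(\bar w)$ if and only if there is $p\in P$ satisfying \eqref{tv} and
\[
a_k\in N(\bar z_k;\dom\varphi_k)\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
The set $\dom V$ consists of the parameters of admissible processes. If $p$ is as stated and $z\in\mathcal A$, then \eqref{ident} gives $\ip{w^*}{w-\bar w}\le t_n(z)$ for all $n$. By \eqref{tv}, $w^*\in N(\bar w;\dom V)$.

Conversely, let $w^*\in N(\bar w;\dom V)$. Put $F(z)=-\ip{w^*}{w-\bar w}$ if $J(z)<+\infty$, and $F(z)=+\infty$ otherwise. This function is convex and nonnegative on $\ker\Phi$. It is bounded above on the set $z^0+Q$ from the preceding proof. Theorem \ref{mult} with $\alpha=0$, combined with \eqref{splice}, gives $p\in P$ such that
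\[
t_n(z)+\sum_{k<n}\ip{a_k}{z_k'-\bar z_k}\le0
\]
for all $z\in\mathcal A$, $n\ge1$ and $z_k'\in\dom\varphi_k$. Taking all $z_k'=\bar z_k$ yields \eqref{tv}. Taking $z=\bar z$ and varying one $z_k'$ at a time yields the normal cone inclusions.
\end{proof}

We next show that (H1) and (H2) cannot be weakened, even if one asks only for an upper estimate without a transversality condition.

\begin{theorem}\label{nec}
Fix the operators $A_k,B_k,T_k$, the subspaces $L_k$ and the space $W$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Conditions {\rm(H1)} and {\rm(H2)} hold.
\item[\rm(b)] The conclusion of Theorem \ref{main} holds for all $L$-continuous costs.
\item[\rm(c)] For all lower semicontinuous $L$-continuous costs, every optimal process $\bar z$ with parameter $\bar w$, and every $w^*\in\partial V(\bar w)$, the inclusions \eqref{adj} have a solution $p\in P$.
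\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Suppose that (a) fails. We construct lower semicontinuous convex costs, $L$-continuous with $z^0=0$, such that $J(0)=0$ and $J\ge0$ on $\mathcal A$. Then $\bar z=0$ is optimal and $0\in\partial V(0)$. We show that \eqref{adj} has no solution for $w^*=0$.

\smallskip
\emph{Case 1: {\rm(H1)} fails.} There are $q\in\ker\Phi_L^*$, an index $n$ and $e\in Z_n$ with $\ip{(\Phi^*q)_n}{e}=1$. In particular $e\notin L_n$. Define
\begin{align*}
\varphi_k(l)&=(1+\|q_k\|^2)\|l\|^2&&(l\in L_k,\ k\ne n),\\
\varphi_n(l+te)&=\|l\|^2-\sqrt t&&(l\in L_n,\ 0\le t\le1),
\end{align*}
with the value $+\infty$ at all other points. Let $z\in\mathcal A$, and write $z_n=l+te$. By \eqref{tele}, $t=-\ip{q_m}{x_m}$ for every $m>n$. Since $J(z)<+\infty$, we have $\|q_m\|\,\|z_m\|\to0$. Hence $t=0$ and $J(z)\ge0$. But $\partial\varphi_n(0)=\emptyset$, so \eqref{adj} has no solution.

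\smallskip
\emph{Case 2: {\rm(H2)} fails.} There are $p^i\in P$, $i\ge0$, such that $b^i=\Phi_L^*p^i$ converges to some $b\notin\rge\Phi_L^*$. The numbers
\[
\beta_k=1+\sup_i\|b_k^i\|+\max_{i\le k}\|p_k^i\|
\]
are finite, and $\|b_k\|\le\beta_k$. Define
\[
\varphi_k(l)=\ip{b_k}{l}+4^k\beta_k^2\|l\|^2\qquad(l\in L_k),
\]
and $\varphi_k=+\infty$ outside $L_k$. Let $z\in\mathcal A$, and put $s_k=2^k\beta_k\|z_k\|$. The numbers $\varphi_k(z_k)$ are bounded above, and $\varphi_k(z_k)\ge s_k^2-s_k$. So $(s_k)$ is bounded, and
\begin{equation}\label{summ}
\sum_k\beta_k\|z_k\|<\infty.
\end{equation}
For fixed $i$ and all $m\ge i$, identity \eqref{tele} gives
\[
\Big|\sum_{k<m}\ip{b_k^i}{z_k}\Big|=|\ip{p_m^i}{x_m}|\le\beta_m\|z_m\|.
\]
Hence $\sum_k\ip{b_k^i}{z_k}=0$ for every $i$. By \eqref{summ} and dominated convergence, $\sum_k\ip{b_k}{z_k}=0$. Therefore $J(z)=\sum_ks_k^2\ge0$.

Every element of $\partial\varphi_k(0)$ restricts to $b_k$ on $L_k$. A solution of \eqref{adj} with $w^*=0$ would thus satisfy $\Phi_L^*p=b$, which is impossible.
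\end{proof}

The necessity concerns the whole class of $L$-continuous costs. For an individual problem, the formula may hold for other reasons, such as the relative interior conditions of \cite{DHS}. We now specialize to the problem of \cite{AT}.

\begin{corollary}\label{corAT}
Let the data be standard and the horizon $N$ finite, and let $\bar z$ be optimal with parameter $\bar w$. Then $w^*\in\partial V(\bar w)$ if and only if there are $x_0^*\in N(\bar x_0;C)$, $u_k^*\in N(\bar u_k;\Omega_k)$ for $0\le k<N$, and $p_k\in X_k^*$ for $1\le k\le N$ such that
\[
\begin{cases}
p_N\in\partial h_N(\bar x_N),\\
(p_k-A_k^*p_{k+1},\ -u_k^*-B_k^*p_{k+1},\ w_k^*-T_k^*p_{k+1})\in\partial h_k(\bar z_k),\quad 1\le k<N,\\
(-x_0^*-A_0^*p_1,\ -u_0^*-B_0^*p_1,\ w_0^*-T_0^*p_1)\in\partial h_0(\bar z_0).
\end{cases}
\]
Moreover, $\partial^\infty V(\bar w)=\{0\}$.
\end{corollary}

\begin{proof}
For the subspaces \eqref{std}, the equation $\Phi l=y$ can be solved recursively for $x_1,\dots,x_N$. Hence $\Phi(L)=Y$, and Proposition \ref{tests}(a) gives (H1) and (H2). The first assertion follows from Theorem \ref{main} and the Moreau--Rockafellar theorem.

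The inclusions of Theorem \ref{sing} imply $p_N=0$, $p_k=A_k^*p_{k+1}$ for $1\le k<N$, and $w_k^*=T_k^*p_{k+1}$ for $0\le k<N$. Thus $w^*=0$.
\end{proof}

\begin{remark}
The set $\partial h_k(\bar z_k)$ lies in the product of the three partial subdifferentials, with equality when $h_k$ is differentiable. So Corollary \ref{corAT} implies the upper estimate of \cite{AT}, its differentiable case, and the result on the singular subdifferential. It needs no assumption on the operators or on the interiors of the sets $\Omega_k$.
\end{remark}

\section{Applications}

We evaluate the criterion for two types of state constraints and for time-invariant systems. In the next proposition, ``the exact formula holds'' means statement (b) of Theorem \ref{nec}.

\begin{proposition}
\begin{itemize}
\item[\rm(a)] Let the horizon $N$ be finite. Let $L_k$ be given by \eqref{std} for $k<N$, and let $L_N=\{0\}$, so that any convex terminal constraint is allowed. The exact formula holds if and only if
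\[
\sum_{k=0}^{N-1}A_{N-1}\cdots A_{k+1}T_k(W_k)=X_N,
\]
where an empty product is the identity.
\item[\rm(b)] Let the horizon be arbitrary and $L_k=\{0\}\times\{0\}\times W_k$, so that any convex constraints on $(x_k,u_k)$ are allowed. The exact formula holds if and only if every $T_k$ is onto.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Solving $\Phi l=y$ with $l\in L$ means choosing $w$ so that the recursion $x_0=0$, $x_{k+1}=A_kx_k+T_kw_k+y_{k+1}$ ends at $x_N=0$. This is possible for every $y$ exactly under the stated condition. Apply Proposition \ref{tests}(a) and Theorem \ref{nec}.

(b) Here $(\Phi_L^*p)_k=-T_k^*p_{k+1}$. A sequence $p$ with exactly one nonzero entry never belongs to $\ker\Phi^*$. So (H1) holds if and only if every $T_k^*$ is injective. Condition (H2) holds if and only if every $T_k^*$ has closed range. Apply Proposition \ref{open}(c) and Theorem \ref{nec}.
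\end{proof}

For standard data on an infinite horizon, Proposition \ref{tests}(a) applies whenever every state at every time $k\ge1$ can be steered to zero in finitely many steps by the parameter, with $u=0$. For time-invariant finite-dimensional systems, the criterion is the rank test of Hautus \cite{Ha} at the nonzero eigenvalues. It is then necessary already for quadratic costs and constraint sets with interior points.

\begin{theorem}\label{hautus}
Let $X_k=\R^d$, $U_k=\R^r$, $W_k=\R^s$ and $(A_k,B_k,T_k)=(A,B,T)$ for all $k\ge0$, with $(B,T)\ne(0,0)$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\operatorname{rank}\,[\lambda I-A,\ T]=d$ for every complex $\lambda\ne0$.
\item[\rm(b)] The conclusions of Theorems \ref{main} and \ref{sing} hold for all standard data.
\item[\rm(c)] The inclusions \eqref{adj} are solvable for every optimal $\bar z$ and every $w^*\in\partial V(\bar w)$, whenever the $h_k$ are convex polynomials of degree at most two and $C$, $\Omega_k$ are closed convex sets with nonempty interiors.
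\end{itemize}
\end{theorem}

\begin{proof}
Let $S$ be the largest subspace of $\ker T^*$ with $A^*S=S$, and let $G$ be the inverse of $A^*$ on $S$. Statement (a) fails exactly when $A^*$ has a complex eigenvector that is annihilated by $T^*$ and has a nonzero eigenvalue. This is equivalent to $S\ne\{0\}$.

For the subspaces \eqref{std}, $p\in\ker\Phi_L^*$ means that $p_k=A^*p_{k+1}$ and $T^*p_k=0$ for $k\ge1$. We claim that
\begin{equation}\label{kernel}
\ker\Phi_L^*=\{(G^kv)_{k\ge1}\mid v\in S\}.
\end{equation}
The inclusion $\supset$ is clear. If $p\in\ker\Phi_L^*$, the decreasing subspaces $\operatorname{span}\{p_k\mid k\ge j\}$ are eventually equal to a subspace $S'\subset\ker T^*$ with $A^*S'=S'$. Since $p_k=(A^*)^ip_{k+i}$ for all $i$, every $p_k$ lies in $S'\subset S$. This proves \eqref{kernel}.

If (a) holds, then (H1) follows from \eqref{kernel} and (H2) from Proposition \ref{tests}(b). Thus (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

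Suppose now that $S\ne\{0\}$. Choose $v\in S\setminus\{0\}$, with $B^*v\ne0$ if this is possible. Put $q_k=G^kv$ and $b_k=B^*q_{k+1}$ for $k\ge0$. Every process satisfies
\begin{equation}\label{cons}
\ip{q_n}{x_n}=\ip{v}{x_0}+\sum_{k<n}\ip{b_k}{u_k}.
\end{equation}
Using Euclidean norms, and with $f\in\R^d$ and $\gamma_k\ge0$ to be chosen, set
\begin{gather*}
C=\{x\mid\|x\|^2\le\ip{v}{x}\},\qquad \Omega_k=\{u\mid\ip{b_k}{u}\ge0\},\\
h_k(x,u,w)=\ip{q_k}{x}^2+4^k\gamma_k^2\ip{b_k}{u}^2-\gamma_k\ip{b_k}{u},
\end{gather*}
and add the term $\ip{f}{x}$ to $h_0$.

For $k\ge1$ we have $h_k\ge\ip{q_k}{x}^2-4^{-k-1}$. So $\ip{q_n}{x_n}\to0$ along every admissible process. All terms on the right of \eqref{cons} are nonnegative, so they all vanish. Hence $x_0=0$ and $J=0$ on $\mathcal A$. Thus $\bar z=0$ is optimal and $0\in\partial V(0)$.

Let $p$ solve \eqref{adj} with $w^*=0$. The parameter components, together with the state components for $k\ge1$, show that $p\in\ker\Phi_L^*$. So $p_k=G^kv'$ for $k\ge1$, with some $v'\in S$. Since $N(0;C)=-\R_+v$ and $N(0;\Omega_k)=-\R_+b_k$, the remaining components give
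\begin{equation}\label{contra}
f\in\R_+v-v'\subset S,\qquad \|B^*G^{k+1}v'\|\ge\gamma_k\|b_k\|\quad(k\ge0).
\end{equation}

If $B^*S=\{0\}$, then $S\ne\R^d$ because $(B,T)\ne(0,0)$. Any choice of $f\notin S$ contradicts \eqref{contra}.

Otherwise $B^*v\ne0$, and $b_k\ne0$ for infinitely many $k$. Indeed, each subspace $\operatorname{span}\{q_k\mid k>j\}$ is invariant under $G$, hence under $G^{-1}$. It therefore contains $v$ and cannot lie in $\ker B^*$. Choose $\gamma_k=k!/\|b_k\|$ whenever $b_k\ne0$. This contradicts \eqref{contra}, since $\|B^*G^{k+1}v'\|$ grows at most geometrically. In both cases (c) fails.
\end{proof}

The first example shows that the estimate of \cite{AT} can be strict under all the assumptions of that paper.

\begin{example}
Let $N=1$ and $X_0=X_1=U_0=W_0=C=\Omega_0=\R$. Take $A_0=B_0=0$, $T_0=1$, $h_0=|u_0-w_0|$ and $h_1=0$. Then $V\equiv0$, and $\bar z=0$ is optimal for $\bar w=0$. The system of \cite{AT}, which uses partial subdifferentials, is solvable for every $w^*\in[-1,1]$. Corollary \ref{corAT} requires
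\[
(0,0,w^*)\in\partial h_0(0)=\{(0,t,-t)\mid|t|\le1\},
\]
and so gives $\partial V(0)=\{0\}$.
\end{example}

In \cite{AT} the operator $M$ is always onto. The range assumption there is therefore automatic, and the kernel inclusion means that each $T_k$ has dense range. The second example shows that this is not enough on an infinite horizon.

\begin{example}
Let $X_k=W_k=\ell^2$, $U_k=\{0\}$, $A_k=I$, and $T_k=D$, where $D\xi=(\xi_j/j)_{j\ge1}$. Let $W$ be the $\ell^1$-sum of the $W_k$, and take $C=\{0\}$ and $h_k=\|x_k\|^2$. The operator $D$ has dense range, so (H1) holds for the standard subspaces.

Along an admissible process, $x_n=D\sum_{k<n}w_k\to0$, and hence $\sum_kw_k=0$. Since $V\ge0=V(0)$, the functional $w^*(w)=\ip{\xi}{\sum_kw_k}$ belongs to $\partial V(0)\cap\partial^\infty V(0)$ for every $\xi\in\ell^2$. However, \eqref{adj} requires $\xi=Dp_{k+1}$, which is impossible for $\xi=(1/j)_{j\ge1}$. Thus (H2) fails.

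If $D$ is replaced by $I$, then (H1) and (H2) hold, and the same functionals are still singular subgradients. So the equality $\partial^\infty V(\bar w)=\{0\}$ does not extend to infinite horizons.
\end{example}

The last example shows that (H1) and (H2) do not imply null controllability or $\Phi(L)=Y$, even when $\ker\Phi^*=\{0\}$. It exploits the known failure of Douglas' range inclusion lemma in nonreflexive spaces; see \cite{Bo}.

\begin{example}\label{ex3}
Let $X_k=\ell^2$, $W_k=c_0$ and $U_k=\{0\}$, with the standard subspaces. Let $\sigma$ be a self-map of the positive integers that takes each value infinitely often. For all $k$, take $A_k=A$ and $T_k=T$, where
\[
A\xi=(\xi_{\sigma(j)}/j)_{j\ge1},\qquad T\omega=(\omega_j/j)_{j\ge1}.
\]
For $v,\xi\in\ell^2$ we have $|\ip{v}{A\xi}|\le\|\xi\|\sum_j|v_j|/j=\|\xi\|\,\|T^*v\|$. Thus $\|A^*v\|\le\|T^*v\|$, and
\[
\|p_k\|\le\|p_k-A^*p_{k+1}\|+\|T^*p_{k+1}\|\qquad(k\ge1).
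\]
So $|p|_n\le2|\Phi_L^*p|_n$. By Lemma \ref{est}, Theorems \ref{main} and \ref{sing} apply to all standard data.

On the other hand, $A\xi+T\omega=0$ implies $\xi_{\sigma(j)}\to0$, and hence $\xi=0$. No nonzero state can therefore be steered to zero in finite time. If $l\in L$ and $\Phi l=(y_1,0,0,\dots)$, backward induction shows that all states of $l$ vanish, so $y_1\in\rge T$. Since $T$ is not onto, $\Phi(L)\ne Y$.
\end{example}

\begin{thebibliography}{99}
\bibitem{ADH} \'Alvarez, S., Deride, J., Hermosilla, C.: On the value function of convex Bolza problems governed by stochastic difference equations. arXiv:2601.05207 (2026)
\bibitem{AG} An, D.T.V., Guti\'errez, C.: Differential stability properties in convex scalar and vector optimization. Set-Valued Var. Anal. (2021). doi:10.1007/s11228-021-00601-4
\bibitem{AHX} An, D.T.V., Huong, V.T., Xu, H.-K.: Differential stability of discrete optimal control problems with possibly nondifferentiable costs. Appl. Math. Optim. \textbf{86} (2022)
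\bibitem{AT} An, D.T.V., Toan, N.T.: Differential stability of convex discrete optimal control problems. arXiv:1707.03113 (2017)
\bibitem{AY} An, D.T.V., Yen, N.D.: Differential stability of convex optimization problems under inclusion constraints. Appl. Anal. \textbf{94}, 108--128 (2015)
\bibitem{BB} Bachir, M., Blot, J.: Discrete time Pontryagin principles in Banach spaces. arXiv:1705.06443 (2017)
\bibitem{Bo} Bouldin, R.: A counterexample in the factorization of Banach space operators. Proc. Amer. Math. Soc. \textbf{68}, 327 (1978)
\bibitem{CY} Chieu, N.H., Yao, J.-C.: Subgradients of the optimal value function in a parametric discrete optimal control problem. J. Ind. Manag. Optim. \textbf{6}, 401--410 (2010)
\bibitem{DHS} Deride, J., Hermosilla, C., Solla, M.: Subgradient evolution of value functions of discrete-time convex Bolza problems. J. Convex Anal. \textbf{33}, 207--225 (2026)
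\bibitem{GT} Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. \textbf{20}, 164--172 (1971)
\bibitem{Ha} Hautus, M.L.J.: Controllability and observability conditions of linear autonomous systems. Indag. Math. \textbf{31}, 443--448 (1969)
\bibitem{IT} Ioffe, A.D., Tihomirov, V.M.: Theory of Extremal Problems. North-Holland, Amsterdam (1979)
\bibitem{LLZZ} Liu, X., L\"u, Q., Zhang, H., Zhang, X.: Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652
\bibitem{Mi} Michel, P.: Some clarifications on the transversality condition. Econometrica \textbf{58}, 705--723 (1990)
\bibitem{MNY} Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. \textbf{116}, 369--396 (2009)
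\bibitem{MS} Mordukhovich, B.S., Sagara, N.: Subdifferentials of value functions in nonconvex dynamic programming for nonstationary stochastic processes. arXiv:1909.00387 (2019)
\bibitem{Ro} Rockafellar, R.T.: Conjugate Duality and Optimization. SIAM, Philadelphia (1974)
\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Deterministic and stochastic optimization problems of Bolza type in discrete time. Stochastics \textbf{10}, 273--312 (1983)
\bibitem{Ru} Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
\bibitem{Se} Seeger, A.: Subgradients of optimal-value functions in dynamic programming: the case of convex systems without optimal paths. Math. Oper. Res. \textbf{21}, 555--575 (1996)
\bibitem{TY} Toan, N.T., Yao, J.-C.: Mordukhovich subgradients of the value function to a parametric discrete optimal control problem. J. Global Optim. \textbf{58}, 595--612 (2014)
\bibitem{We} Weitzman, M.L.: Duality theory for infinite horizon convex models. Management Sci. \textbf{19}, 783--789 (1973)
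\end{thebibliography}
\end{document}
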